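# Estimators of a multivariate normal mean with nonnegative unbiased estimates of risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased estimate of the risk of a shrinkage rule can be negative. We ask what it costs to use a rule for which this never happens. For $k\ge3$ normal means whose common variance is known ($n=\infty$) or estimated with $n$ degrees of freedom, we find the greatest lower bound $\rho_{k,n}$ on the risk, at any parameter point, of an arbitrary estimator with a nonnegative unbiased risk estimate. The extremal rule comes from a Lane–Emden equation. The bound equals $k/4$ when $n=2$ and is asymptotic to $\{(k+k^2/n)/\pi\}^{1/2}$ as $k,n\to\infty$. For known variance it is also the entire cost: every estimator of finite risk can be replaced by one with a nonnegative unbiased risk estimate, raising the risk nowhere by more than $\rho_{k,\infty}$. With estimated variance the same is true asymptotically for invariant rules.

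*AMS subject classifications.* Primary 62C20; secondary 62C15, 62F10.

*Key words and phrases.* Unbiased risk estimation, nonnegative unbiased estimators, Stein's estimator, information inequality, Lane–Emden equation.

## 1. Introduction

A vector $X\sim N_k(\theta,DI)$, $k\ge3$, is observed, and $\theta$ is to be estimated with loss $\|\hat\theta-\theta\|^2/D$. If $D$ is unknown, an independent $\hat D\sim D\chi^2_n/(n+2)$ is available. If it is known we write $n=\infty$ and take $\hat D=D=1$. A *risk estimate* for $\hat\theta$ is a statistic $\hat R$ which, at every parameter point, is integrable and has the risk of $\hat\theta$ as its mean.

The invariant rules are

$$\hat\theta=(1-B(F))X,\qquad F=S/\hat D,\qquad S=\|X\|^2. \tag{1.1}$$

Put $\tau=FB/(k-2)$ and $a=(n-2)/(n+2)$, with $a=1$ for $n=\infty$. Extending a formula of Stein (see [16]), Efron and Morris [7, Theorem 1] showed that

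$$\hat R=k-2kB+aFB^2-4F\Big(1+\frac{FB}{n+2}\Big)B' \tag{1.2}$$

is a risk estimate, provided that $\tau$ is absolutely continuous, the risk is finite, and $\tau/F$, $\tau^2/F$, $\tau'$, $\tau\tau'$ are integrable. They obtained their minimax family by solving the inequality $\hat R\le k$.

A risk is also bounded below, by zero, and (1.2) need not respect this bound. Example 2 of [7] points out the defect for the positive part James–Stein rules, where $\hat R=aF-k$ near the origin. Is it peculiar to those rules? How good can an estimator be if its risk estimate is never negative?

Theorem 1 answers this for all estimators, invariant or not, and all $n$. Such an estimator has risk at least $\rho_{k,n}$ *everywhere*, for a constant $\rho_{k,n}$ which is determined in Section 2 and cannot be increased. It equals $k/4$ for $n=2$, and

$$\rho_{k,n}\sim\{(k+k^2/n)/\pi\}^{1/2}\qquad(k,n\to\infty) \tag{1.3}$$

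by Theorem 2. By comparison, the James–Stein risk at the origin is $2+2(k-2)/(n+2)$.

For known $D$ there is an exact converse (Theorem 3). Every estimator of finite risk can be exchanged for one with a nonnegative risk estimate, at a cost of at most $\rho_{k,\infty}$ simultaneously at all $\theta$. If the original estimator had $\hat R\le k$, so does the new one. For finite $n$ we prove the converse only asymptotically and for invariant rules (Theorem 4). Admissibility changes the order of magnitude: for known $D$, an admissible invariant rule with a nonnegative risk estimate has risk at least $.133k$ at the origin (Theorem 5).

The closest earlier work known to us is that of Hansen [9], who computed the least risk within the invariant class $\hat R\le k$. Johnstone [12] and the authors surveyed in [8] keep the rule fixed and improve its risk estimate by admitting bias. Bellec and Zhang [1] assess the variability of Stein's estimate, and [14] estimates unbiasedly the risk at an inflated noise level. Nonnegative and range-preserving unbiased estimation are studied in [10, 11]. The elementary obstruction familiar from that subject shows here only that the risk cannot vanish. The order $k^{1/2}$ also occurs in Li's bound [13] for the squared radius of an honest confidence ball, which is a different requirement.

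## 2. The least risk compatible with a nonnegative risk estimate

The extremal rule makes (1.2) vanish for as long as $B<1$. To construct it, let $u(r)$ solve the Lane–Emden equation

$$u''+\frac{k-1}{r}u'+\frac k4u^a=0,\qquad u(0)=1,\quad u'(0)=0. \tag{2.1}$$

While $u>0$, the function $-r^{k-1}u'=(k/4)\int_0^rt^{k-1}u^a\,dt$ is positive and increasing. Hence $u\le1$ and $u^a\ge u$. Sturm comparison with the Bessel case $a=1$ shows that $u$ reaches zero at a finite $r_1$. Because $u'^2/2+ku^{1+a}/\{4(1+a)\}$ decreases, $u'(r_1)$ is finite, and it is negative. For $0<r<r_1$ set

$$F=r^2u^{a-1},\qquad B=-\frac{2u'}{ru^a}=\frac{k}{2r^k}\int_0^r\Big(\frac{u(t)}{u(r)}\Big)^at^{k-1}\,dt. \tag{2.2}$$

Differentiation gives $r\,dF/dr=2F(1+FB/(n+2))$ and $2r\,dB/dr=k-2kB+aFB^2$. Thus $B$ is a smooth positive function of $F$, with $B(0)=\frac12$ and

$$4F\Big(1+\frac{FB}{n+2}\Big)B'=k-2kB+aFB^2. \tag{2.3}$$

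By (2.2), $B-\frac12$ has the sign of $a$, and $B$ is of exact order $u^{-a}$ near $r_1$. There are two cases.

(i) If $3\le n\le\infty$, then $B$ reaches 1 at a first point $F_0$. Let $B_*=B$ below $F_0$ and $B_*=1$ above it. Since $B'(F_0)\ge0$, equation (2.3) gives $aF_0\ge k$.

(ii) If $n\le2$, then $B$ is defined for all $F$, is at most $\frac12$, and is of exact order $F^{(n-2)/4}$ at infinity. Let $B_*=B$.

Write $\hat\theta^*=(1-B_*(F))X$, and let $\rho_{k,n}$ be its risk at $\theta=0$.

**THEOREM 1.** *Let $k\ge3$ and $1\le n\le\infty$. If an estimator, possibly randomized, has a risk estimate $\hat R$, then at every parameter point*

$$E\hat R^+\ge\rho_{k,n}. \tag{2.4}$$

*In particular, its risk is everywhere at least $\rho_{k,n}$ if $\hat R\ge0$. Among estimators with nonnegative risk estimates, this bound is attained at $\theta=0$ by $\hat\theta^*$ when $n\ge3$, and is approached arbitrarily closely when $n\le2$.*

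**REMARK 1.** One usually deals with a negative $\hat R$ by reporting $\hat R^+=\max(\hat R,0)$. By (2.4), the bias so introduced is at least $\rho_{k,n}$ minus the risk.

**REMARK 2.** For $n\ge3$, $F$ is integrable and (1.2) applies to $\hat\theta^*$. It gives

$$\hat R^*=(aF-k)I(F>F_0)\ge0. \tag{2.5}$$

Let $f$ be the density of $F$ at $\theta=0$, and put $G(c)=2c(1+c/(n+2))f(c)$. Then $G'=(k-ac)f$, and $G$ vanishes at $0$ and $\infty$. Therefore

$$\rho_{k,n}=G(F_0)\le G(k/a)=E_0(k-aF)^+\equiv\beta_{k,n}. \tag{2.6}$$

**EXAMPLE 1.** Let $D$ be known, $\nu=k/2$ and $z=(kF)^{1/2}/2$. Then $u$ is proportional to $z^{1-\nu}J_{\nu-1}(z)$, and $B=\nu J_\nu(z)/\{zJ_{\nu-1}(z)\}$. Since $zJ_{\nu-1}=zJ_\nu'+\nu J_\nu$, the value $B=1$ is reached at the first positive zero $j'_\nu$ of $J'_\nu$. Hence

$$\rho_{k,\infty}=2y^\nu e^{-y}/\Gamma(\nu),\qquad y=(j'_\nu)^2/\nu. \tag{2.7}$$

Numerical evaluation gives the following.

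| $k$ | 4 | 10 | 20 | 34 | 35 | 100 |
|---|---|---|---|---|---|---|
| $\rho_{k,\infty}$ | .41 | .84 | 1.38 | 1.98 | 2.02 | 3.96 |

The sequence is nondecreasing in $k$ (Remark 3). So for $k\ge35$, no estimator which dominates the James–Stein rule has a nonnegative risk estimate.

**EXAMPLE 2.** If $n=2$, then $\hat\theta^*=X/2$ and $\rho_{k,2}=k/4$. For $n\le2$ the function $\tau_*=FB_*/(k-2)$ grows like $F^{(n+2)/4}$. This is the rate at which (1.2) is shown to lose its unbiasedness in Remark 3 of [7], and the same happens here: (1.2) is identically zero although the risk is positive.

**EXAMPLE 3.** For any $n$ and any $t\ge1$, let $\hat\theta^{(t)}$ use $\tau=\tau_*$ up to the first point $F_t$ at which $\tau_*=t$, and $\tau=t$ afterwards. All terms of (1.2) are bounded, so it is a risk estimate. Below $F_t$ it equals (2.5), or zero if $n\le2$. Above $F_t$ it equals

$$k-(k-2)^2t(2-t)/F.$$

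This is at least 2, because $B_*\le1$ implies $F_t\ge(k-2)t$. Thus $\hat R\ge0$. For $1\le t\le2$ we also have $\hat R\le k$, so these rules belong to the minimax family of [7].

The lower bound rests on the following lemma. For $n=\infty$, its inequality is a version of the integrated information inequality (see [4, 5]). What matters here is that the weight $M$ need not be a marginal density. Bessel functions arise from minimizing Fisher information in Bickel's work [3] as well.

For finite $n$, write $s=\|x\|^2$, let $v$ be the value of $(n+2)\hat D$, and define

$$P_{\theta,D}=e^{-(\|x-\theta\|^2+v)/2D},\qquad d\mu=c\,v^{n/2-1}dx\,dv,\qquad AM=-2\,\partial M/\partial v.$$

For $n=\infty$, omit $v$ and put $d\mu=c\,dx$ and $AM=M$. In both cases $P=P_{0,1}$, the constant $c$ makes $\int P\,d\mu=1$, and $\nabla$ acts on $x$. A *test function* is a locally Lipschitz $M$ on $\{v\ge0\}$ such that $|M|$, $\|\nabla M\|$ and $|AM|$ are bounded by a finite linear combination of the kernels $P_{\theta,D}$. Any polynomial in $\|x\|$ times $P$ has such a bound.

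**LEMMA 1.** *Let $\hat\theta$ have a risk estimate $\hat R(x,v)$. Let $g$ and $q$ be the conditional means of $\hat\theta-X$ and $\|\hat\theta-X\|^2$ given $(x,v)$. For every test function $M$,*

$$\int\hat RM\,d\mu=\int(kM-2g\cdot\nabla M+q\,AM)\,d\mu. \tag{2.8}$$

*If $AM>0$, or if $n=\infty$ and $M\ge0$, it follows (with $0/0=0$) that*

$$\int\hat RM\,d\mu\ \ge\ \Phi(M)\equiv\int\Big(kM-\frac{\|\nabla M\|^2}{AM}\Big)d\mu. \tag{2.9}$$

*Equality holds if $\hat\theta=X+\nabla M/AM$.*

**PROOF.** The functions $\hat R$, $q$ and $(1+\|x\|)g$ are integrable against every kernel. Expanding the loss shows that (2.8) for $M=P_{\theta,D}$ is the statement of unbiasedness. So (2.8) holds for $M=\exp\{\xi\cdot x-\eta(s+v)\}$ with $\xi$ real and $\eta>0$. By analytic continuation it holds for imaginary $\xi$ and $\operatorname{Re}\eta=\frac12$. (For $n=\infty$, keep $\eta=\frac12$ throughout.)

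Fourier inversion of $M/P$ in the coordinates $(x,s+v)$, with Fubini's theorem, now gives (2.8) for all smooth $M$ of compact support. The support may meet $v=0$. Mollification, after even reflection in $v$, extends the identity to Lipschitz $M$ of compact support. Cutting off at infinity extends it to test functions. Both steps use dominated convergence.

Finally, (2.9) follows from $q\ge\|g\|^2$ by completing the square. ∎

**PROOF OF THEOREM 1.** A change of location and scale reduces (2.4) to the case $\theta=0$, $D=1$. By Jensen's inequality we may replace $\hat R$ by its conditional mean given $(x,v)$.

For $n=\infty$ take $M=P\exp\{-\frac12\int_s^\infty(1-B_*)\,dF\}$. For finite $n$, let $b(w)=B_*((n+2)w)$ and take

$$M=e^{-\zeta/2},\qquad\zeta=(s+v)\exp\int_{s/v}^\infty\frac{1-b(w)}{(1+w)(1+wb(w))}\,dw.$$

The integrand is nonnegative and $O(w^{-7/4})$, so $s+v\le\zeta\le C(s+v)$. With $b=b(s/v)$, differentiation gives

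$$\frac{\partial\log\zeta}{\partial s}=\frac b{v+sb},\qquad\frac{\partial\log\zeta}{\partial v}=\frac1{v+sb}.$$

Writing $g_*=-B_*x$, we therefore have for every $n$

$$0<M\le P,\qquad0<AM\le CP/B_*,\qquad\nabla M=g_*\,AM. \tag{2.10}$$

If $n\ge2$, then $B_*\ge\frac12$, so $M$ is a test function and

$$E\hat R^+\ge\int\hat RM\,d\mu\ge\Phi(M). \tag{2.11}$$

If $n=1$, apply the same argument to the test function $M(x,v+\varepsilon)\le P$. Since $\|\nabla M\|^2/AM\le CsP$, dominated convergence as $\varepsilon\to0$ again gives $E\hat R^+\ge\Phi(M)$.

It remains to show that $\Phi(M)=\rho_{k,n}$. For $n\ge3$ we have $M=P$ on $\{F\ge F_0\}$, and $\hat R^*=0$ elsewhere. The equality case of Lemma 1 yields

$$\Phi(M)=\int\hat R^*M\,d\mu=\int\hat R^*P\,d\mu=\rho_{k,n}.$$

For $n\le2$ put $N=P-M$. Expanding the loss of $\hat\theta^*$ and using (2.10),

$$\rho_{k,n}-\Phi(M)=\int(kN-2g_*\cdot\nabla N+\|g_*\|^2AN)\,d\mu,$$

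and this integral converges absolutely. Integrate by parts on $\{v>\varepsilon\}$. The interior integrand is $N$ times (1.2), which is zero by (2.3). The boundary term is

$$2c\,\varepsilon^{n/2-1}\int\|g_*(x,\varepsilon)\|^2N(x,\varepsilon)\,dx.$$

Here $\varepsilon^{n/2-1}\|g_*\|^2\le Cs^{n/2}$ by (ii). Also $0\le N\le e^{-s/2}$, and $N(x,\varepsilon)\to0$ for $x\ne0$. So the boundary term tends to zero, and (2.4) is proved.

Attainment for $n\ge3$ follows from (2.5). For $n\le2$, the rules of Example 3 have nonnegative risk estimates. Their risks at the origin tend to $\rho_{k,n}$ as $t\to\infty$, by dominated convergence. ∎

**REMARK 3.** By Theorem 1 and (2.9), $\rho_{k,n}\ge\Phi(M)$ for every test function with $0\le M\le P$ and $AM>0$. The choice $M=Pe^{-v/n}$ gives

$$\rho_{k,n}\ge\frac{2k}{n+2}\Big(1+\frac2n\Big)^{-n/2}>\frac{2k}{e(n+2)}.$$

So for fixed $n$ the bound is at least a fixed fraction of $k$. For $n=\infty$, multiplying the $M$ of the proof by $\exp(-x_{k+1}^2/2)$ leaves $\Phi$ unchanged. Hence $\rho_{k+1,\infty}\ge\rho_{k,\infty}$.

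**THEOREM 2.** *Let $3\le n\le\infty$ and $\sigma=1/k+1/(n-2)$. As $\sigma\to0$, both $\rho_{k,n}$ and $\beta_{k,n}$ equal $k(\sigma/\pi)^{1/2}(1+O(\sigma^{1/3}))$.*

**PROOF.** For finite $n$ and $m=n-2$, (2.6) reads

$$\beta_{k,n}=2k\sigma\,\frac{\Gamma((k+m)/2)}{\Gamma(k/2)\Gamma(m/2)}\,\frac{k^{k/2}m^{m/2}}{(k+m)^{(k+m)/2}}.$$

By Stirling's formula this is $k(\sigma/\pi)^{1/2}(1+O(\sigma))$. The same holds for $\beta_{k,\infty}=2(k/2e)^{k/2}/\Gamma(k/2)$.

Put $y=aF/k$ and $y_0=aF_0/k\ge1$. For $1+\varepsilon\le y\le y_0$, (2.3) gives

$$\frac{dB}{dy}=\frac{(1-B)^2+(y-1)B^2}{4y(1/k+yB/m)}\ge\frac{(1-B)^2+\varepsilon B^2}{4\sigma y^2}.$$

Consequently

$$\frac1{1+\varepsilon}-\frac1{y_0}\le4\sigma\int_0^1\frac{dB}{(1-B)^2+\varepsilon B^2}=\frac{2\pi\sigma}{\varepsilon^{1/2}},$$

an inequality which is trivial if $y_0<1+\varepsilon$. Taking $\varepsilon=(\pi\sigma)^{2/3}$ gives $1-1/y_0\le3(\pi\sigma)^{2/3}$. Finally, for $y\ge1$,

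$$\frac{d\log G}{dy}=-\frac{y-1}{2y(1/k+y/m)}\ge-\frac{y-1}{2\sigma}.$$

Thus $1\ge\rho_{k,n}/\beta_{k,n}\ge\exp\{-(y_0-1)^2/4\sigma\}=1-O(\sigma^{1/3})$. ∎

## 3. The cost of making the risk estimate nonnegative

By Theorem 1, any replacement for the estimator $\hat\theta\equiv0$ must give up $\rho_{k,n}$ at the origin. For known variance no estimator costs more to replace than this one, however many regions of small risk it has.

**THEOREM 3.** *Let $D$ be known, and let $\hat\theta$ be any estimator with everywhere finite risk $R(\theta)$. There is a nonrandomized estimator with a risk estimate $Q\ge0$ whose risk satisfies*

$$E_\theta Q\le R(\theta)+\rho_{k,\infty}\qquad\text{for all }\theta. \tag{3.1}$$

*No smaller constant works for all $\hat\theta$. If $\hat\theta$ has a risk estimate $\hat R(X)$ which is locally bounded above, one can also arrange that $Q\le\hat R^+$.*

**REMARK 4.** In particular, a rule with $\hat R\le k$ can be exchanged for one with $0\le Q\le k$, so minimaxity proved by the method of [7, 16] is preserved. For $k=10$ the risk rises by at most about .84.

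Write $P_\theta=P_{\theta,1}$ and $\rho=\rho_{k,\infty}$. The next lemma says that a one-point prior is the worst case.

**LEMMA 2.** *Let $p=\sum\pi_jP_{\theta_j}$ be a finite sum with $\pi_j>0$. If $M$ is Lipschitz with compact support, $\Phi(M)$ is finite and $0\le M\le p$, then*

$$\Phi(M)\le\Phi(p)+\rho\sum\pi_j.$$

**PROOF.** Set $M_j=P_{\theta_j}M/p\le P_{\theta_j}$. Applying (2.9) to the translate of $\hat\theta^*$ centered at $\theta_j$ gives

$$\Phi(M_j)\le\int\hat R^*(x-\theta_j)M_j\,d\mu\le\rho.$$

Let $\bar\theta(x)$ and $\omega(x)$ be the mean and the trace of the covariance of the posterior distribution with weights $\pi_jP_{\theta_j}/p$. Where $M>0$,

$$\nabla\log M_j=\nabla\log M+\theta_j-\bar\theta.$$

Take squared norms, multiply by $\pi_jM_j$ and sum. The cross terms cancel, leaving

$$\Phi(M)=\sum\pi_j\Phi(M_j)+\int\omega M\,d\mu.$$

The same computation with $M=p$ gives $\Phi(p)=\int\omega p\,d\mu$, since $\Phi(P_\theta)=0$. As $M\le p$, the lemma follows. ∎

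**PROOF OF THEOREM 3.** We first record a criterion for unbiasedness. Let $g$ be continuous and weakly differentiable, and put $T=k+2\operatorname{div}g+\|g\|^2$. Let $\chi_j(x)=\chi(x/j)$, where $0\le\chi\le1$ is smooth, has compact support and equals 1 near the origin. Integration by parts gives

$$E_\theta T\chi_j^2=E_\theta\big[(k+2g\cdot(X-\theta)+\|g\|^2)\chi_j^2-4\chi_j\,g\cdot\nabla\chi_j\big]. \tag{3.2}$$

If $T$ is integrable, then (3.2) and the Cauchy–Schwarz inequality bound $E_\theta\|g\|^2\chi_j^2$ uniformly in $j$, so $X+g$ has finite risk. If instead the risk is finite and $T$ is bounded below, Fatou's lemma shows that $T$ is integrable. In either case, letting $j\to\infty$ shows that $T$ is a risk estimate for $X+g$.

The generalized Bayes rules form a complete class [4, Section 3.1]. Such a rule $\delta$ is smooth, and $\operatorname{div}\delta\ge0$ because it is the trace of the posterior covariance. If its risk is finite, the criterion gives it the continuous risk estimate

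$$2\operatorname{div}\delta+\|\delta-x\|^2-k. \tag{3.3}$$

It therefore suffices to treat an estimator with a risk estimate $\hat R$ which is locally bounded above.

We seek $Q=\psi\hat R^+$, with $0\le\psi\le1$, satisfying (3.1) and

$$\int Q\varphi^2\,d\mu\ge\Phi(\varphi^2)\qquad\text{for all }\varphi\in C_c^\infty. \tag{3.4}$$

The set of such $\psi$ is convex and weak* compact in $L^\infty$, and each constraint is affine and weak* continuous. If there were no solution, finitely many constraints would already be inconsistent. By the separating hyperplane theorem, some nonnegative combination of them would then fail for every $\psi$. With $M=\sum\varphi_i^2$ and $p=\sum\pi_jP_{\theta_j}$, such a combination reads

$$\int Q(M-p)\,d\mu+\int\hat Rp\,d\mu\ge\sum\Phi(\varphi_i^2)-\rho\sum\pi_j. \tag{3.5}$$

But (3.5) holds for $\psi=I(M>p)$. Indeed its left side is then at least

$$\int\hat R\max(M,p)\,d\mu\ \ge\ \Phi(\max(M,p))=\Phi(M)+\Phi(p)-\Phi(\min(M,p))\ \ge\ \Phi(M)-\rho\sum\pi_j.$$

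The first inequality is (2.9). The equality holds because the integrand of $\Phi$ depends only on the value and the gradient at each point. The last inequality is Lemma 2, and is trivial if $p=0$. Moreover $\Phi(M)\ge\sum\Phi(\varphi_i^2)$ by Cauchy–Schwarz. So the required $Q$ exists.

It remains to find an estimator whose risk estimate is $Q$. As in DasGupta and Strawderman [6], this amounts to linearizing a Riccati equation. Condition (3.4) says that

$$\int\{4\|\nabla\varphi\|^2+(Q-k)\varphi^2\}\,dx\ge0\qquad\text{for all }\varphi\in C_c^\infty.$$

The potential $Q-k$ is bounded below and locally bounded. For such potentials, the Allegretto–Piepenbrink theorem [15, Theorem C.8.1] states that nonnegativity of this form implies the existence of a positive solution of $4\Delta h=(Q-k)h$ on $\mathbb R^k$. By elliptic regularity, $h$ is $C^1$ with locally square integrable second derivatives. Then $g=2\nabla\log h$ satisfies $k+2\operatorname{div}g+\|g\|^2=Q$. Since $Q$ is integrable at every $\theta$, it is a risk estimate for $X+g$.

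That the constant is best possible follows from Theorem 1 on taking $\hat\theta\equiv0$. ∎

We do not know whether (3.1) holds for finite $n$ with the constant $\rho_{k,n}$. Within the class (1.1) it holds asymptotically, and a single rule from Example 3 serves as the replacement.

**THEOREM 4.** *Let $3\le n\le\infty$. The rule $\hat\theta^{(1)}$ has $0\le\hat R\le k$. At every parameter point, its risk exceeds that of any rule of the form (1.1) by at most*

$$\beta_{k,n}+2+2(k-2)/(n+2).$$

*This quantity is $(1+o(1))\rho_{k,n}$ as $k,n\to\infty$.*

**PROOF.** Take $D=1$. The positive part James–Stein rule has risk estimate $aF-k$ for $F<k-2$, and $k-(k-2)^2/F>0$ otherwise. Since $\tau_*(F_0)>1$, we have $k-2\le F_1<F_0$. The risk estimate of $\hat\theta^{(1)}$ is therefore zero below $F_1$, and agrees with that of the positive part rule above $F_1$. So it exceeds the latter by at most $(k-aF)^+$.

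The mean of $(k-aF)^+$ is at most $\beta_{k,n}$, because $F$ is stochastically smallest at $\theta=0$. Taking the positive part lowers the risk [7, Remark 6]. Hence the risk of $\hat\theta^{(1)}$ is at most

$$\beta_{k,n}+k-\frac n{n+2}(k-2)^2E_\theta S^{-1}. \tag{3.6}$$

The rest is a form of the familiar near optimality of the James–Stein rule among spherically symmetric rules (see [2]). Given $\hat D$, a rule (1.1) has constant risk on each sphere about the origin. Its risk is thus at least the Bayes risk, for known variance, of the uniform prior on the sphere through $\theta$. By Brown's identity [4], this is $k$ minus the Fisher information of the marginal density.

That density is a Poisson mixture of densities proportional to $s^je^{-s/2}$, under which $S\sim\chi^2_{k+2j}$. The $j$th component has Fisher information

$$E_j\{(S-2j)^2/S\}=2+(k-2)^2E_jS^{-1}.$$

By convexity of Fisher information, every rule (1.1) has risk at least $k-2-(k-2)^2E_\theta S^{-1}$. Subtract this from (3.6) and use $E_\theta S^{-1}\le1/(k-2)$. The last assertion follows from Theorem 2, since $2+2(k-2)/(n+2)\le2k\sigma$. ∎

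The order $k^{1/2}$ is out of reach for admissible invariant rules.

**THEOREM 5.** *Let $D$ be known, and let $\delta$ be generalized Bayes for a spherically symmetric prior. If $\delta$ has a nonnegative risk estimate, then*

$$R(0)\ge(1-\sqrt3/2)\,k.$$

*This applies to every admissible rule of the form (1.1) with a nonnegative risk estimate.*

**PROOF.** By completeness the risk estimate equals (3.3) almost everywhere. Expression (3.3) is continuous and $\delta(0)=0$, so $\operatorname{div}\delta(0)\ge k/2$. Now

$$\operatorname{div}\delta(x)+\|\delta(x)\|^2=E(\|\theta\|^2\mid x).$$

The posterior law of $\|\theta\|$ at $x$ is its law at $0$, reweighted by the spherical average of $e^{\theta\cdot x}$. That average increases with $\|\theta\|$. So the right side is smallest at $x=0$, and is everywhere at least $k/2$. Taking expectations at $\theta=0$,

$$k/2\le E_0X\cdot\delta+R(0)\le(kR(0))^{1/2}+R(0),$$

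which gives the bound. An admissible rule (1.1) is generalized Bayes [4]. Its marginal density is spherically symmetric, and hence so is its prior. ∎

**REMARK 5.** The order $k$ is correct, since the proper Bayes rule $X/2$ has $\hat R=S/4$ and $R(0)=k/4$. The bound exceeds 2 once $k\ge15$. From that dimension on, with $D$ known, every admissible invariant improvement on the James–Stein rule has a risk estimate which takes negative values.

## 4. Other covariance structures

Let $X$ have covariance matrix $\Sigma$, and use the loss $(\hat\theta-\theta)'\Sigma^{-1}(\hat\theta-\theta)$. We take up the three situations of [7, Section 4].

(i) *$\Sigma$ known.* Passing to $\Sigma^{-1/2}X$ carries over all the results for $n=\infty$.

(ii) *$\Sigma=D\Sigma_0$ with $\Sigma_0$ known.* Passing to $\Sigma_0^{-1/2}X$ carries over Theorems 1, 2 and 4. This covers normal linear regression with $n$ residual degrees of freedom. By sufficiency, a procedure which uses the individual observations acts as a randomized one. Data splitting therefore does not evade (2.4).

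(iii) *$\Sigma$ unknown, with an independent Wishart matrix $W$ on $n^*\ge k$ degrees of freedom.* Put $n=n^*-k+1$ and $F=(n+2)X'W^{-1}X$. Efron and Morris show that the distributions of $F$ and the risks of the rules (1.1) are those of the canonical problem. Theorems 1 and 4 thus hold for rules (1.1) whose risk estimates are functions of $F$. Nothing is claimed here for other estimators.

**EXAMPLE 4.** A sample of $k+2$ vectors from a normal population with unknown covariance matrix gives $n=2$. If a rule (1.1) has a nonnegative risk estimate based on $F$, then at every parameter point its risk is at least one quarter of the risk of the sample mean. The fraction is best possible in every dimension $k\ge3$.

## References

[1] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

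[2] Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics* 91–110. VSP, Utrecht.

[3] Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

[4] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[5] Brown, L. D. and Gajek, L. (1990). Information inequalities for the Bayes risk. *Ann. Statist.* **18** 1578–1594.

[6] DasGupta, A. and Strawderman, W. E. (1997). All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown. *Ann. Statist.* **25** 1208–1221.

[7] Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4** 11–21.

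[8] Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.* **27** 61–81.

[9] Hansen, B. E. (2015). Shrinkage efficiency bounds. *Econometric Theory* **31** 860–879.

[10] Hoeffding, W. (1984). Range preserving unbiased estimators in the multinomial case. *J. Amer. Statist. Assoc.* **79** 712–714.

[11] Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* **43** 769–784.

[12] Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV* **1** 361–379. Springer, New York.

[13] Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

[14] Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

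[15] Simon, B. (1982). Schrödinger semigroups. *Bull. Amer. Math. Soc.* **7** 447–526.

[16] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
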